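# Integrality gaps for outlier detection in a Wiener process: two-point versus three-point convexification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of discarding outliers from $n$ observations of a Wiener process with i.i.d. Gaussian noise. A known conic quadratic formulation convexifies the objective two consecutive observations at a time. We ask how many observations must be convexified together to keep the integrality gap bounded, when all discards have the same price and the convexified terms do not depend on the observed values. The answer is three. For unit spacing and unit noise variance, the known formulation has gap $\Omega(n)$, and the best gap attainable with pairs is $\Theta(\sqrt{\log n}/\log\log n)$. In contrast, for arbitrary times and any common noise variance, $O(n\log n)$ rotated cones on at most three observations each give a gap bounded by an absolute constant. Among formulations whose terms involve boundedly many observations, this size is optimal, already for unit spacing.

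**Key words.** Outlier detection, mixed-integer optimization, conic quadratic optimization, convexification, integrality gap

**AMS subject classifications.** 90C11, 90C25

## 1. Introduction.

Smoothing a time series with gross errors requires deciding which observations to ignore. For a Wiener process, this is a mixed-integer quadratic problem with a very weak natural relaxation. Gómez [11] strengthens it by splitting the objective into terms on two consecutive observations and replacing each term by its convex envelope. In the experiments of [11], the relative gap of the relaxation falls from nearly 100% to between 8% and 17% for scattered outliers on a regular grid. It stays above 50% when the outliers are clustered or the times are irregular.

This raises the question of how far the method can go. One could pair distant observations, change the weights, or use larger groups. Does any such choice keep the relaxation within a constant factor of the optimum for all data? If so, how large must the groups be, and how many are needed?

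**Contributions and outline.** We answer these questions for noise of common variance, normalized to one. As in [11], the convexified terms may depend on the times $t_i$ but not on the observed values. The gap is the worst ratio of the optimum to the relaxation value when each discard has the same price.

| Convexified terms | Times | Number of terms | Gap | Result |
|---|---|---|---|---|
| Consecutive pairs [11] | $t_i=i$ | $n-1$ | $\Omega(n)$ | Proposition 3.2 |
| Best choice of pairs | $t_i=i$ | unrestricted | $\Theta(\sqrt{\log n}/\log\log n)$ | Theorem 4.4 |
| Triples, in closed form | $t_i=i$ | $O(n^3)$ | at most $18$ | Theorem 4.3 |
| Triples, sampled | arbitrary | $O(n\log n)$ | $O(1)$ | Theorem 4.7 |

For $t_i=i$, we also show that a bounded gap with groups of bounded size requires $\Omega(n\log n)$ terms (Theorem 4.9). Under a cardinality constraint, the three-point relaxations can be rounded with a constant-factor loss in both the objective and the budget. The constant in Theorem 4.7 is very large, and we make no claim about solver performance.

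In §2 we give background, and in §3 we describe the data behind all our lower bounds. In §4 we present the formulations and their gaps. In §5 we prove Theorem 4.7, and in §6 we conclude.

**Notation.** Let $N=\{1,\dots,n\}$ with $n\ge2$. We write $e$ for the vector of ones, $e_T$ for the indicator vector of $T$, and $z(T)=\sum_{i\in T}z_i$. Vectors in $\mathbb R^N$ are extended by zero outside $N$. We set $0/0=0$ and $a/0=\infty$ for $a>0$. The letter $C$ denotes absolute constants that may change from line to line.

## 2. Background.

### 2.1. Model.

A Wiener process is observed at times $0=t_0<t_1<\dots<t_n$, with i.i.d. Gaussian noise of known mean and variance. After centering the observations and rescaling values and times, we may assume the noise is standard. Define

$$E(x)=\sum_{i=1}^n\frac{(x_i-x_{i-1})^2}{t_i-t_{i-1}},\qquad \Phi(y,S)=\min_{x}\ E(x)+\sum_{i\in N\setminus S}(y_i-x_i)^2 .$$

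The maximum a posteriori problem of [11] with $k$ discards minimizes $\Phi(y,S)$ over $|S|=k$. Its penalized version is

$$\mathrm{OPT}(y)=\min_{S\subseteq N}\ \Phi(y,S)+|S|.$$

Any other positive price per discard reduces to this one by scaling $y$. The function $\Phi(\cdot,S)^{1/2}$ is a seminorm, and it is nonincreasing in $S$.

Let $\Sigma_{ij}=\min\{t_i,t_j\}$ and $Q=(\Sigma+I)^{-1}$. Then $E(x)=x'\Sigma^{-1}x$ and $\Phi(u,\emptyset)=u'Qu$. Moreover, $\Phi(y,S)$ is the minimum of $(y+v)'Q(y+v)$ over corrections $v$ supported on $S$. If $t_i=i$, then $\Sigma^{-1}\preceq4I$, and therefore

$$\tfrac15E(u)\le u'Qu\le E(u).\tag{2.1}$$

### 2.2. Decompositions and their gaps.

**Definition 2.1.** A *decomposition* is a finite list of positive semidefinite quadratic forms $q_T$, called *pieces*, such that $q_T(v)$ depends only on the coordinates in $T\subseteq N$ and $\sum_Tq_T(v)\le v'Qv$ for all $v$. Its *order* is the largest $|T|$, and its *size* is the number of pieces.

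Let $\bar q_T(v,z)$ be the closed convex envelope of $q_T$ over the set where $z_i\in\{0,1\}$ and $v_i(1-z_i)=0$ for $i\in T$. Replacing each piece by its envelope gives the objective

$$F(v,z)=(y+v)'Q(y+v)+X(v,z),\qquad X(v,z)=\sum_T\big(\bar q_T(v,z)-q_T(v)\big).$$

The function $F$ is convex. Each summand of $X$ is nonnegative and vanishes at mixed-integer feasible points. The *gap* of the decomposition is

$$\sup_{y\ne0}\ \frac{\mathrm{OPT}(y)}{\inf\{F(v,z)+e'z:\ v\in\mathbb R^N,\ z\in[0,1]^N\}}.$$

The formulation of [11] also imposes $|v_i|\le Mz_i$, where $M=\max_iy_i-\min_iy_i$. All our lower bounds remain valid with these constraints.

A decomposition is *rank-one* if $q_T(v)=(\alpha_T'v)^2$ for vectors $\alpha_T$ with support $T$. In that case, by [2],

$$\bar q_T(v,z)=\frac{(\alpha_T'v)^2}{\min\{1,z(T)\}},\tag{2.2}$$

so each piece requires one rotated cone.

*Remark 2.2.* Pieces that also involve $x$ give nothing more. Suppose positive semidefinite forms $q(x,v_T)$ sum to at most $E(x)+\|x-v\|^2$. Completing the square gives $q(x,v_T)=q(x-Av_T,0)+q_T(v)$, where $A$ is linear and $q_T=\min_xq$. Since $x$ is free, convexification affects only $q_T$, and the forms $q_T$ sum to at most $v'Qv$. In particular, the formulation in [11, Corollary 4.4] corresponds to pieces $c_i(v_i-v_{i+1})^2$.

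For cardinality constraints we use a stronger property. A decomposition *admits $\gamma$-rounding* if, for all $y$, $v$ and $z\in[0,1]^N$, there is a set $S$ with

$$|S|\le\gamma\,e'z\qquad\text{and}\qquad\Phi(y,S)\le\gamma F(v,z).$$

This implies that the gap is at most $\gamma$.

Some loss in the budget is unavoidable for general times, even with the exact convex hull. Take $y=e$ and $k=n-1$. The optimum is $1/(t_n+1)$, whereas mixing $S=\emptyset$ with $S=N$ gives at most $1/(nt_1)$.

### 2.3. Literature review.

Convexifying small pieces of a quadratic is a standard technique [2, 10, 13], applied to outliers in [11, 12]. We know of no earlier worst-case analysis of it for the present problem.

The penalized problem can be solved in $O(n^2)$ time [3], but that algorithm does not supply a formulation. The exact formulations for trees in [7] have size $O(n^{\ell+1})$ with $\ell$ leaves, and here the graph of the Hessian in $(x,v)$ has $n$ leaves. The size bounds for the approximate formulations in [7, 9] depend on the conditioning of the Hessian. For $t_i=i$, the condition number of $Q$ has order $n^2$.

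The best benchmark we can extract from existing work concerns $t_i=i$. The tridiagonal form $E(v)/5$ has an exact hull of quadratic size [16, 7], and using it as a single piece of order $n$ gives gap at most $5$ by (2.1). This argument fails for densely spaced times. Theorem 4.7 gives a bounded gap with near-linear size, order three and arbitrary times.

Several of our ideas come from other areas. The three-point terms are those of Lévy's construction of Brownian motion [17], which we run in random order as in randomized search trees [18]. The different behavior of first and second differences across scales is classical for Sobolev spaces [5, 8]. Our robustness property is a quadratic analogue of reliability for spanners [4, 6]. From [6] we take the use of sparse random structures on dyadic blocks, and the removal of all points near a dense set of failures. Theorem 4.9 parallels the $\Omega(n\log n)$ spanner bound of [4].

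## 3. Clustered outliers and consecutive pairs.

In this section $t_i=i$. For an even integer $2\le P\le n/8$ and an integer shift $\delta$, the *square wave* $w$ has $w_i=P$ if $\lfloor(i+\delta)/P\rfloor$ is odd, and $w_i=0$ otherwise. Its *jumps* are the points of $P\mathbb Z-\delta-\frac12$.

**Lemma 3.1.** *Fix a decomposition, a square wave $w$ and $z\in(0,1]^N$. For each piece, let $u^T$ be a vector that agrees with $w$ at every $i\in T$ with $z_i<1$. Then there are data $y$ with $\mathrm{OPT}(y)\ge n/4$, and a point $(v,\hat z)$ satisfying the big-$M$ constraints, such that*

$$e'\hat z\le e'z+1,\qquad F(v,\hat z)\le\sum_T\frac{q_T(u^T)}{\min_{i\in T}z_i}.\tag{3.1}$$

*Proof.* Let $y=w$ and $\hat z=z$, except that $\hat z_n=1$ and $y_n$ is very large. Let $v=-y$. Then $M=y_n$, and the big-$M$ constraints hold once $y_n$ is large enough. Also $F=X$.

Fix a piece. On $T$ we have $v=b-u^T$, where $b$ is supported on $\{i:\hat z_i=1\}$. Let $\zeta=\min_{i\in T}\hat z_i$, and let $\theta$ be uniform on $[0,1]$. Consider the random point with indicators $\mathbf 1[\theta\le\hat z_i]$ and continuous part $b-\mathbf 1[\theta\le\zeta]\,u^T/\zeta$. It is feasible, its mean is $(v,\hat z)$ on $T$, and its expected cost is $q_T(v)+(1/\zeta-1)q_T(u^T)$. This proves (3.1).

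The intervals of $P$ indices centered at the jumps are disjoint, and at least $(n-1)/P-2$ of them lie in $\{1,\dots,n-1\}$. In each of these, a solution either discards $P/2$ indices or retains an index on both sides of the jump. In the second case, two residuals and at most $P-1$ increments add up, with signs, to $P$. They cost at least $P^2/(P+1)\ge P/2$. Hence $\mathrm{OPT}(y)\ge(n-1)/2-P\ge n/4$. ∎

**Proposition 3.2.** *For $t_i=i$ and $n\ge16$, the formulation of [11] has gap at least $n/72$.*

*Proof.* Take $P=2\lfloor n/16\rfloor\ge n/16$, so at most $16$ jumps lie between $1$ and $n$. Set $z_i=1$ at one index next to each of them, and $z_i=1/n$ elsewhere. Every $u^T$ can be chosen constant, so $q_T(u^T)=0$ by Remark 2.2. Lemma 3.1 gives $F=0$ and $e'\hat z\le18$. ∎

Thus, once a single gross error makes $M$ large, this relaxation removes a constant cluster of any length by paying only for its ends.

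## 4. Convexification.

### 4.1. An explicit three-point formulation.

If $R$ is a sum of rank-one pieces, let $R_S$ be the sum of those pieces whose support avoids $S$. We call $R$ *$(A,B)$-robust* if, for every $u$ and $S_0\subseteq N$, there is a set $S$ with

$$|S|\le A|S_0|\qquad\text{and}\qquad\Phi(u,S)\le B\,R_{S_0}(u).$$

**Lemma 4.1.** *An $(A,B)$-robust rank-one decomposition of order at most three admits $\gamma$-rounding with $\gamma=\max\{6A,1+B\}$.*

*Proof.* Let $S_0=\{i:z_i\ge1/6\}$. A piece avoiding $S_0$ has $z(T)\le1/2$, so (2.2) gives $R_{S_0}(v)\le X$. Apply robustness to $v$ and $S_0$. Then $|S|\le6A\,e'z$, and

$$\Phi(y,S)^{1/2}\le\big((y+v)'Q(y+v)\big)^{1/2}+(BX)^{1/2}\le\big((1+B)F\big)^{1/2}$$

by the triangle and Cauchy–Schwarz inequalities. ∎

Now let $t_i=i$. For $0\le a<b\le n$, put $K_{ab}(u)=(u_b-u_a)^2/(b-a)$, and put $K_{a,n+1}=0$. For $U\subseteq N$, let $E(u;U)$ be the sum of $K_{ab}(u)$ over consecutive elements of $U\cup\{0,n+1\}$. This is the energy of the linear interpolant of $u$ on $U\cup\{0\}$, continued as a constant to the right. In particular, $\Phi(u,S)\le E(u;N\setminus S)$.

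Inserting $b$ between consecutive elements $a<c$ raises this energy by

$$\Delta_{abc}=K_{ab}+K_{bc}-K_{ac}.$$

This is the square of a linear form. It equals $K_{ab}$ if $c=n+1$, and otherwise

$$\Delta_{abc}(u)=\frac{(b-a)(c-b)}{c-a}\left(\frac{u_b-u_a}{b-a}-\frac{u_c-u_b}{c-b}\right)^2.\tag{4.1}$$

Insert the elements of $N$ in uniformly random order. With $m=c-a-1$ and $\iota=|\{a,c\}\cap N|$, the probability that $b$ is inserted between $a$ and $c$ is

$$\omega_{abc}=\frac{\iota!}{m(m+1)\cdots(m+\iota)}.$$

Taking expectations gives the identity

$$E(u)=\sum_{0\le a<b<c\le n+1}\omega_{abc}\,\Delta_{abc}(u).\tag{4.2}$$

**Lemma 4.2.** *Let $t_i=i$. For every $u$ and $S_0\subseteq N$, there is $S\supseteq S_0$ with $|S|\le3|S_0|$ and*

$$E(u;N\setminus S)\le\frac{27}8\sum_{\{a,b,c\}\cap S_0=\emptyset}\omega_{abc}\,\Delta_{abc}(u).$$

*Proof.* Start from $\{0,n+1\}$ and visit $N\setminus S_0$ in uniformly random order. When $b$ is visited, let $a<c$ be its neighbors among the points present. Let $m'$ be the number of indices outside $S_0$ among the $m$ indices strictly between $a$ and $c$. Insert $b$ if $m'\ge2m/3$, and skip it otherwise. After a skip, nothing is ever inserted between $a$ and $c$.

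Let $S$ be the set of indices never inserted. In each maximal interval of $S$, more than a third of the indices belong to $S_0$. Hence $|S|\le3|S_0|$ for every order.

Suppose $b$ is inserted between $a$ and $c$. Then $b$ is the first visited index strictly between them, and it comes after the elements of $\{a,c\}\cap N$. The probability of this is at most

$$\frac{\iota!}{m'(m'+1)\cdots(m'+\iota)}\le\Big(\frac32\Big)^3\omega_{abc}.$$

The claimed inequality therefore holds in expectation, and so for some order. ∎

**Theorem 4.3.** *For $t_i=i$, the pieces $\frac15\omega_{abc}\Delta_{abc}$ form a rank-one decomposition of order at most three that admits $18$-rounding.*

*Proof.* They form a decomposition by (2.1) and (4.2). It is $(3,135/8)$-robust by Lemma 4.2, and Lemma 4.1 applies. ∎

### 4.2. No bounded gap with two points.

In (4.2), all distance scales use the energy at once. With pairs, the scales must share it, and some scale receives too little.

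**Theorem 4.4.** *Let $t_i=i$. As $n\to\infty$, every decomposition of order at most two has gap $\Omega(\sqrt{\log n}/\log\log n)$, and some rank-one decomposition of order two has gap $O(\sqrt{\log n}/\log\log n)$.*

*Proof of the lower bound.* For a piece on $T=\{i,j\}$, put $\ell_T=|i-j|$, $c_T=q_T(e_{\{i\}})$ and $d_T=q_T(e)$. For a piece on $\{j\}$, put $c_T=0$ and $d_T=q_T(e)$. Since $q_T^{1/2}$ is a seminorm,

$$\Big|\,q_T(u)^{1/2}-c_T^{1/2}|u_i-u_j|\,\Big|\le d_T^{1/2}|u_j|.\tag{4.3}$$

Also $\sum_Td_T\le E(e)=1$.

Take $u_i=\sqrt n\cos(\theta i/\sqrt n+\varphi)$, with $\theta$ and $\varphi$ independent and uniform on $[0,1]$ and $[0,2\pi]$. Then $E(u)\le2n$, so (4.3) gives $\sum_Tc_T(u_i-u_j)^2\le6n$. With $a=\ell_T/\sqrt n$,

$$\mathbb E(u_i-u_j)^2=n\Big(1-\frac{\sin a}a\Big)\ge\frac n7\min\{a,1\}^2.$$

Therefore

$$\sum_Tc_T\min\{\ell_T,\sqrt n\}^2\le42n.\tag{4.4}$$

Let $G=2\lceil\sqrt{\log n}\,\rceil$ and $J=\lfloor\log_Gn^{1/4}\rfloor$. Summing a geometric series shows that, for every $\ell$,

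$$\sum_{s=1}^J\mathbf 1[\ell>G^{s-1}]\min\{\ell,G^s\}^2\le3\min\{\ell,\sqrt n\}^2.$$

By (4.4), there is an $s\le J$ such that $h=G^{s-1}$ and $P=G^s$ satisfy

$$\sum_{\ell_T>h}c_T\min\{\ell_T,P\}^2\le126\,n/J.$$

Take the square wave with this $P$ and a uniformly random shift. Let $z_i=\min\{1,h/\rho_i\}$, where $\rho_i$ is the distance from $i$ to the nearest jump. Then $z_i\ge1/G$, and a harmonic sum gives $e'z=O(n\log G/G)$.

If a pair has $w_i\ne w_j$ and $\ell_T\le h$, then $z_i=z_j=1$, and we take $u^T=0$. For all other pieces take $u^T=w$. By (4.3),

$$q_T(w)\le2c_T(w_i-w_j)^2+2d_TP^2.$$

For $\ell_T>h$, the event $w_i\ne w_j$ has probability at most $\min\{\ell_T,P\}/P$. On this event, both $z_i$ and $z_j$ are at least $h/\min\{\ell_T,P\}$. The sum in (3.1) thus has expectation at most

$$2G\sum_{\ell_T>h}c_T\min\{\ell_T,P\}^2+2GP^2\le\frac{252\,Gn}J+2G\sqrt n=O\Big(\frac{n\log G}G\Big).$$

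For some shift, Lemma 3.1 now gives gap $\Omega(G/\log G)$. ∎

For the upper bound we use the pair terms

$$\Pi=\sum_{a<b<c}\omega_{abc}(K_{ab}+K_{bc}),$$

and we regard $E$ as the sum of its $n$ squared increments. The next lemma trades discards against energy.

**Lemma 4.5.** *Let $t_i=i$. For all $u$, all $S\subseteq N$ and all integers $\kappa\ge1$,*

$$\mathrm{OPT}(u)\le6\kappa|S|+\frac7\kappa\,\Pi_S(u)+2E_S(u).$$

*Proof.* Lemma 4.2 gives $S'\supseteq S$ with $|S'|\le3|S|$, and a vector $g$ that equals $u$ outside $S'$ and has $E(g)\le\frac{27}8\Pi_S(u)$. Let $\Gamma=\{i\in N:i\in S'\text{ or }i-1\in S'\}$, so $|\Gamma|\le6|S|$. Write $g=g^1+g^2$, where $g^2$ carries the increments $g_i-g_{i-1}$ with $i\in\Gamma$ and $g^1$ carries the others. Then $E(g^1)\le E_S(u)$.

Cover $\Gamma$ by disjoint intervals as follows. Start an interval $I$ at the first uncovered element of $\Gamma$, and extend it to the right until $|I|=\kappa|I\cap\Gamma|$. The difference $|I|-\kappa|I\cap\Gamma|$ starts nonpositive and increases by at most one per step. So equality is reached, except possibly for a last interval ending at $n$. The total length is at most $\kappa|\Gamma|$.

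On each interval, replace the increments of $g^2$ by their average, or by zero on the exceptional interval. By Cauchy–Schwarz, the resulting vector $\tilde g$ has $E(\tilde g)\le E(g)/\kappa$. The vector $x=g^1+\tilde g$ equals $u$ outside the intervals, and $E(x)\le2E(g^1)+2E(\tilde g)$. Discarding the intervals proves the claim. ∎

*Proof of the upper bound in Theorem 4.4.* The quantity $K_{ab}+K_{bc}$ is at most the sum of $(u_i-u_{i-1})^2$ over $i\in N$ with $a<i\le c$. Fix $i$. In a random insertion order, the neighbors of $b$ satisfy $a<i\le c$ with probability $1/(b-i+1)$ if $b\ge i$, and $1/(i-b)$ if $b<i$. Hence $\Pi\le LE$ with $L=2(1+\ln n)$. By (2.1), the terms of $\frac1{10}(E+\Pi/L)$ form a decomposition of order two.

Fix $(v,z)$. Let $m=\lceil\frac12\log_2L\rceil$, and let $S_j=\{i:z_i\ge2^{-j}\}$ for $2\le j\le m$. A piece avoiding $S_j$ has $1/z(T)-1\ge2^{j-2}$. Using (2.2) and summing geometric series,

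$$E_{S_j}(v)\le10X,\qquad\sum_j2^j\,\Pi_{S_j}(v)\le80LX,\qquad\sum_j2^{-j}|S_j|\le2e'z.$$

Apply Lemma 4.5 to $v$ and $S_j$ with $\kappa=2^{m-j}$, and average over $j$. Since $\sqrt L\le2^m\le2\sqrt L$,

$$\mathrm{OPT}(v)\le\frac{\sqrt L}{m-1}\,(24e'z+560X)+20X.$$

Finally, $\mathrm{OPT}(y)\le2(y+v)'Q(y+v)+2\,\mathrm{OPT}(v)$. The gap is therefore $O(\sqrt L/\log L)$. ∎

*Remark 4.6.* The lower bound needs the pieces to be independent of $y$. Consider the compact convex set of weights $c\ge0$ with $\sum_{0\le i<j\le n}c_{ij}(u_i-u_j)^2\le u'Qu$ for all $u$. Minimizing term by term gives

$$F+e'z\ge\sum_{i<j}c_{ij}(y_i-y_j)^2(1-z_i-z_j)_++e'z.$$

Given $z$, let $S=\{i:z_i\ge1/3\}$. The form $\Phi(\cdot,S)$ is a Schur complement of a Laplacian, so it supplies admissible weights supported outside $S$. For these weights the right side is at least $\mathrm{OPT}(y)/3$. By the minimax theorem, one choice of $c$ achieves this for all $z$. That choice solves a semidefinite problem that depends on $y$.

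### 4.3. A formulation of optimal size.

Our main result removes both the cubic size and the spacing assumption from Theorem 4.3.

**Theorem 4.7.** *There is an absolute constant $\gamma$ such that, for all times $0<t_1<\dots<t_n$, some rank-one decomposition of order at most three and size $O(n\log n)$ admits $\gamma$-rounding. A randomized polynomial-time algorithm finds one with probability at least $1-1/n$. The rounding takes polynomial time.*

We prove Theorem 4.7 in §5. Let $(\alpha_T'v)^2$ be its pieces, and let $M$ be the length of the smallest interval containing $0,y_1,\dots,y_n$.

**Corollary 4.8.** *The problem $\min_{|S|\le k}\Phi(y,S)$ has the formulation*

$$\begin{aligned}\min\ \ &E(x)+\|y+v-x\|^2-\sum_T(\alpha_T'v)^2+\sum_Tr_T\\ \text{s.t.}\ \ &(\alpha_T'v)^2\le r_T\bar z_T,\quad r_T\ge0,\quad0\le\bar z_T\le1,\quad\bar z_T\le z(T)\quad\text{for each piece},\\&-Mz\le v\le Mz,\quad e'z\le k,\quad z\in\{0,1\}^N,\end{aligned}$$

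*which has a convex objective and $O(n\log n)$ nonzero coefficients. Any point of its continuous relaxation with value $f$ yields a set $S$ with $|S|\le\gamma k$ and $\Phi(y,S)\le\gamma f$.*

*Proof.* The quadratic part of the objective is at least $v'Qv-\sum_T(\alpha_T'v)^2\ge0$, so it is convex. The bound $M$ is valid because truncating $x$ to that interval does not increase the objective defining $\Phi$. Minimizing over $x$, $r$ and $\bar z$ leaves $F(v,z)$, and Theorem 4.7 applies. ∎

Larger pieces of bounded order cannot reduce the size.

**Theorem 4.9.** *Let $t_i=i$, $r\ge2$ and $\gamma\ge1$, and put $G=2\lceil140r^3\gamma\rceil$. Every decomposition of order at most $r$ and gap at most $\gamma$ has size*

$$m\ge\frac n{8r^2\gamma}\left\lfloor\frac{\log n}{2\log(rG^2)}\right\rfloor.$$

*Proof.* Let $J$ be the integer part above, and assume $J\ge1$. Consider the $J$ disjoint ranges $(h,H]$ with $h=(rG^2)^s$, $H=rG^2h$ and $0\le s<J$. All have $H\le\sqrt n$. Call a piece *marked* for a range if two consecutive elements of $T$ differ by an amount in that range. Each piece is marked for fewer than $r$ ranges. Fix a range with at most $rm/J$ marked pieces.

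Take a square wave with $P=rGh=H/G$. Set $z_i=1$ on all marked pieces and within distance $rh$ of a jump, and set $z_i=1/G$ elsewhere. Then

$$e'z\le r^2m/J+4n/G.$$

For marked pieces take $u^T=0$. An unmarked $T$ splits into groups that are more than $H$ apart, with consecutive elements of a group at most $h$ apart. On each group, either $w$ is constant or $z=1$. We can therefore take $u^T$ constant on each group, with values in $\{0,P\}$. Thus

$$q_T(u^T)\le rP^2\sum_{U\text{ group of }T}q_T(e_U).$$

To bound these sums, cut the line at a uniformly random integer translate of $H\mathbb Z$. Let $b=H/(4r)\ge h$, and define

$$\phi_i=\pm\min\{1,\operatorname{dist}(i,\text{cuts})/b\},$$

with one independent random sign per cell. Then $E(\phi)\le1+n/b^2\le17r^2n/H^2$.

With probability at least $1/2$, all points of an unmarked $T$ are at distance at least $b$ from the cuts. In that event, each group lies in one cell and different groups lie in different cells. Averaging over the signs gives $\mathbb E\,q_T(\phi)\ge\frac12\sum_Uq_T(e_U)$. Since $\sum_Tq_T(\phi)\le E(\phi)$, the sum in (3.1) is at most $34r^3GP^2n/H^2=34r^3n/G$. Lemma 3.1 yields

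$$\frac n{4\gamma}\le1+\frac{r^2m}J+\frac{(4+34r^3)n}G\le\frac{r^2m}J+\frac n{8\gamma},$$

which is the claim. ∎

In particular, for $t_i=i$, decompositions of bounded order and linear size have gap $\Omega(\log n/\log\log n)$.

## 5. Proof of Theorem 4.7.

### 5.1. Main idea and proof outline.

We construct a sum $R$ of $O(n\log n)$ squares, each on at most three coordinates, that is $(C,C)$-robust and satisfies $R(u)\le C\,u'Qu$. Dividing $R$ by a constant and applying Lemma 4.1 then proves the theorem. There are three steps.

1. We group closely spaced observations into bins. This separates the noise from a noiseless process on modified times (Proposition 5.1).
2. We sample triples in dyadic windows, and show that all scales together use only a constant multiple of $u'Qu$ (Propositions 5.2 and 5.3).
3. We prove robustness, first within bins (Proposition 5.4) and then across them (Proposition 5.5). The sample guarantees only that most insertions in a window are cheap. The local lemma turns this into one interpolation in which every insertion is cheap.

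We use three standard results.

* **Sampling** [19, 15]. For any distribution on $\mathbb R^w$, an i.i.d. sample of size at least $C\eta^{-2}(w+\log(1/\delta))$ estimates the probabilities of all open halfspaces within $\eta$, except with probability $\delta$.
* **Expanders** [14]. There is a constant $d$ such that, on any number of vertices, one can construct in polynomial time a multigraph of maximum degree at most $d$ in which at least $|U|$ edges leave every set $U$ of at most half the vertices. (Merge vertices and duplicate edges in an explicit expander family.)
* **Local lemma** [1, Chapter 5]. Suppose each of finitely many events has probability at most $p$ and is mutually independent of all but $D$ of the others. If $3p(D+1)\le1$, then with positive probability none occurs.

### 5.2. Formal proof.

Partition $N$ from left to right into *bins* $B_1,\dots,B_p$. The bin starting at $f_\ell$ is the longest interval whose size $n_\ell$ times its time span is at most $1$. Put $f_0=0$ and $\tau_\ell=t_{f_{\ell+1}}-t_{f_\ell}$ for $0\le\ell<p$. Maximality gives $\tau_\ell\ge1/(2n_\ell)$ for $1\le\ell<p$.

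Define modified times for all integers by

$$s_i=0\quad(i\le0),\qquad s_i=\sum_{m=1}^{\ell}\Big(\tau_{m-1}+\frac1{n_m}\Big)\quad(i\in B_\ell),\qquad s_i=2s_n\quad(i>n).$$

They satisfy

$$|s_i-s_j|\ge\frac1{2n_\ell}\qquad\text{for }i\in B_\ell,\ j\notin B_\ell.\tag{5.1}$$

A vector is *binned* if it is constant on each bin. For binned $\xi$ and $U\subseteq\mathbb Z$, take the piecewise linear function on $[0,2s_n]$ that vanishes at both ends and has nodes $(s_i,\xi_i)$, $i\in U$. Let $\tilde E(\xi;U)$ be the integral of its squared derivative, and put $\tilde E(\xi)=\tilde E(\xi;N)$.

**Proposition 5.1.** *(a) For every $u$ there is a binned $\xi$ with $\tilde E(\xi)+\|u-\xi\|^2\le4\,u'Qu$.*

*(b) Every binned $\xi$ satisfies $\xi'Q\xi\le14\,\tilde E(\xi)$.*

*Proof.* For any $x$, let $x^\circ$ equal $x_{f_\ell}$ on $B_\ell$. The time span of $B_\ell$ is at most $1/n_\ell$, so Cauchy–Schwarz within each bin gives

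$$\|x-x^\circ\|^2\le E(x).\tag{5.2}$$

(a) Choose $x$ with $E(x)+\|u-x\|^2=u'Qu$, and let $\xi=x^\circ$. The first $p$ segments contribute at most $E(x)$ to $\tilde E(\xi)$. The last contributes $x_{f_p}^2/s_n\le x_{f_p}^2/t_{f_p}\le E(x)$. By (5.2), $\|u-\xi\|^2\le2\|u-x\|^2+2E(x)$. Adding these bounds proves (a).

(b) Split each increment as $\xi_{f_\ell}-\xi_{f_{\ell-1}}=a_{\ell-1}+b_\ell$, in proportion to $\tau_{\ell-1}$ and $1/n_\ell$. Then

$$\sum_{\ell=1}^p\big(a_{\ell-1}^2/\tau_{\ell-1}+n_\ell b_\ell^2\big)\le\tilde E(\xi).$$

Set $x_{f_\ell}=\xi_{f_\ell}-b_\ell$, interpolate linearly in $t$, and keep $x$ constant on $B_p$. With $b_0=0$, the bound $1/\tau_\ell\le2n_\ell$ for $\ell\ge1$ gives

$$E(x)=\sum_{\ell=0}^{p-1}(a_\ell+b_\ell)^2/\tau_\ell\le4\tilde E(\xi).$$

By (5.2), $\|\xi-x\|^2\le2\sum_\ell n_\ell b_\ell^2+2E(x)\le10\tilde E(\xi)$. Since $\xi'Q\xi\le E(x)+\|\xi-x\|^2$, this proves (b). ∎

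For a triple $T\in\mathbb Z^3$ with sorted entries $a\le b\le c$, define

$$D_T(u)=\sqrt{\frac{(s_b-s_a)(s_c-s_b)}{s_c-s_a}}\left(\frac{u_b-u_a}{s_b-s_a}-\frac{u_c-u_b}{s_c-s_b}\right)$$

if $s_a<s_b<s_c$, and $D_T=0$ otherwise. As in (4.1), inserting $b$ between consecutive elements $a,c$ of $U$ raises $\tilde E(\xi;U)$ by $D_T(\xi)^2$. This also holds when two of the times coincide, because $\xi$ is binned.

Let $J=\lceil\log_2n\rceil$. A *block* of level $j\in\{0,\dots,J\}$ is an interval $\{m2^j+1,\dots,(m+1)2^j\}$ with $m\in\mathbb Z$. Its *children* are its two halves. The *window* $W_I$ of a block $I$ is the union of $I$ and its two neighbors of the same level. Let $\mathcal I$ be the set of blocks of level at least $1$ whose windows meet $N$. It has at most $n/2^j+3$ blocks of level $j$. Fix $\eta=10^{-8}$ and $\Lambda=20/\eta$.

**Proposition 5.2.** *For each $I\in\mathcal I$ there is a measure $\nu_I$ on $W_I^3$, of mass at most one and supported on $O(|W_I|+\log n)$ triples, with the following properties.*

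*(i) The triples containing any given index have mass at most $\Lambda/|W_I|$.*

*(ii) For all $u$ and $\theta\ge0$, the fraction of triples in $W_I^3$ with $D_T(u)^2>\theta$ is at most $\nu_I\{T:D_T(u)^2>\theta\}+3\eta$.*

*All these measures can be found in polynomial time with probability at least $1-1/n$.*

*Proof.* Let $w=|W_I|$, and draw $m=\lceil C(w+\log n)\rceil\ge w$ independent uniform triples. Identify each triple with the coefficient vector of $D_T$. The condition $D_T(u)^2>\theta$ describes two disjoint open halfspaces. For large enough $C$, the sample therefore estimates all fractions in (ii) within $2\eta$, except with probability $1/(4n|\mathcal I|)$.

Two samples share an index with probability at most $9/w$. Delete each sample that meets more than $18m/(\eta w)$ others. By Markov's inequality, the expected fraction deleted is at most $\eta/2$. So with probability at least $1/2$, at most $\eta m$ samples are deleted. Redraw until this happens; the conditioning at most doubles the failure probability above. With $O(\log n)$ attempts per block, all blocks succeed except with probability $1/(2n)$.

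Give each surviving sample mass $1/m$. Then (ii) holds. Each index lies in at most $18m/(\eta w)+1\le\Lambda m/w$ surviving samples, which is (i). ∎

Place an expander on each bin, and define

$$Y(u)=\sum_{\text{edges }ij}(u_i-u_j)^2,\qquad V(u)=\sum_{I\in\mathcal I}\sum_T\nu_I(T)D_T(u)^2,\qquad R=Y+V.$$

The number of terms is $O(n\log n)$.

**Proposition 5.3.** *We have $V(\xi)\le C\tilde E(\xi)$ for binned $\xi$, and $V(\rho)\le C\|\rho\|^2$ for all $\rho$. Consequently, $R(u)\le C\,u'Qu$ for all $u$.*

*Proof.* Let $\nu^j$ be the sum of the measures $\nu_I$ of level $j$. Each index lies in three windows of that level, so

$$\nu^j\{T:i\in T\}\le\Lambda2^{-j}.\tag{5.3}$$

*First bound.* Let $g$ be the piecewise linear function defining $\tilde E(\xi)$. For $D_T\ne0$ we have $D_T(\xi)=\langle g',\psi_T\rangle$, where $\psi_T$ is a unit vector in $L^2[0,2s_n]$. It has mean zero, is constant on each of $(s_a,s_b)$ and $(s_b,s_c)$, and vanishes elsewhere. It suffices to bound the norm of the Gram matrix of the vectors $\sqrt{\nu^j(T)}\,\psi_T$.

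Take $T$ at level $j$ and $T'$ at level $j'\ge j$. Say they *interact* if an entry of $T'$ lies strictly between the extreme entries of $T$. If they do not, then $\psi_{T'}$ is constant on the support of $\psi_T$, so the two are orthogonal. If they do, we use $|\langle\psi_T,\psi_{T'}\rangle|\le1$.

For fixed $T$, the interacting $T'$ have $\nu^{j'}$-mass at most $3\Lambda2^{j-j'}$, by (5.3). For fixed $T'$, the interacting $T$ come from at most nine windows, so they have $\nu^j$-mass at most $9$. By Cauchy–Schwarz, the $(j,j')$ block of the Gram matrix has norm at most $(27\Lambda2^{j-j'})^{1/2}$. These bounds are summable over $j'-j$, which proves the first claim.

*Second bound.* If $D_T\ne0$, then

$$D_T(\rho)^2\le2\,\frac{\rho_a^2+\rho_b^2}{s_b-s_a}+2\,\frac{\rho_b^2+\rho_c^2}{s_c-s_b}.$$

Assign a bin $B$ to each entry $i\in T\cap N$: the next bin if $i=a$, its own bin if $i=b$, and the previous bin if $i=c$. By (5.1), the coefficient of $\rho_i^2$ is at most $8|B|$. The bin $B$ lies strictly between $a$ and $c$, so $|B|\le3\cdot2^j$ at level $j$. For fixed $i$ there are only three possible bins. By (5.3), the total coefficient of $\rho_i^2$ is at most

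$$\sum_B\ \sum_{j:\,3\cdot2^j\ge|B|}8|B|\Lambda2^{-j}\le144\Lambda.$$

Finally, write $u=\xi+\rho$ with $\xi$ from Proposition 5.1(a). Then $V(u)\le2V(\xi)+2V(\rho)$ and $Y(u)=Y(\rho)\le2d\|\rho\|^2$, so $R(u)\le C\,u'Qu$. ∎

We turn to robustness. Within a bin we use the usual proof of Cheeger's inequality, after trimming.

**Proposition 5.4.** *For every $u$ and $S_0\subseteq N$, there are $S_1\supseteq S_0$ with $|S_1|\le(1+4d)|S_0|$ and a binned $\xi$ such that*

$$\sum_{i\in N\setminus S_1}(u_i-\xi_i)^2\le16d\,Y_{S_0}(u).$$

*Proof.* Fix a bin $B$, and put $B'=B\setminus S_0$ and $\kappa=2d|B\cap S_0|$. If $|B'|\le\kappa$, discard all of $B$ and set $\xi=0$ there. Otherwise, let $\xi$ equal a median $\mu$ of $u$ on $B'$. Discard $B\cap S_0$ together with the $\kappa$ largest and the $\kappa$ smallest values on $B'$.

On $B'$, let $f$ be $(u-\mu)_+$ truncated at its $(\kappa+1)$st largest value. For $0\le\theta<\max f$, the set $U=\{i\in B':f_i>\theta\}$ satisfies $\kappa<|U|\le|B|/2$. Hence at least $|U|-d|B\cap S_0|\ge|U|/2$ edges join $U$ to $B'\setminus U$. Integrating against $2\theta\,d\theta$ gives, with sums over edges inside $B'$,

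$$\tfrac12\|f\|^2\le\sum_{ij}|f_i^2-f_j^2|\le\Big(\sum_{ij}(u_i-u_j)^2\Big)^{1/2}\big(2d\|f\|^2\big)^{1/2}.$$

Thus $\|f\|^2\le8d\sum_{ij}(u_i-u_j)^2$, and $f=(u-\mu)_+$ on the retained indices. The same argument applies to $(\mu-u)_+$. Summing over bins finishes the proof. ∎

**Proposition 5.5.** *For every $S_1\subseteq N$ there is $S_2\supseteq S_1$ with $|S_2|\le C|S_1|$ and the following property. For every binned $\xi$, some binned $\bar\xi$ agrees with $\xi$ outside $S_2$ and has $\tilde E(\bar\xi)\le C\,V_{S_1}(\xi)$.*

*Proof.* Let $\epsilon=\eta/\Lambda$. Call a block $I$ of level at least $1$ *dense* if $|S_1\cap W_I|>\epsilon|W_I|$. Let $S_2$ be the part of $N$ covered by the windows of dense blocks. Every level-one block meeting $S_1$ is dense, so $S_2\supseteq S_1$. A minimal subcover by intervals covers each index at most twice, so $|S_2|\le2|S_1|/\epsilon$.

If the top block $I_0=\{1,\dots,2^J\}$ is dense, then $S_2=N$ and we take $\bar\xi=0$. Assume from now on that it is not.

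*Choosing representatives.* For a non-dense $I\in\mathcal I$, set

$$\theta_I=\frac1\eta\sum_{T\cap S_1=\emptyset}\nu_I(T)D_T(\xi)^2.$$

The triples meeting $S_1$ have $\nu_I$-mass at most $\eta$, by Proposition 5.2(i). The other triples with $D_T(\xi)^2>\theta_I$ have mass at most $\eta$, by Markov's inequality. By Proposition 5.2(ii), at most a fraction $5\eta$ of $W_I^3$ has $D_T(\xi)^2>\theta_I$.

Choose independently a uniform *representative* in every block. For each non-dense $I\in\mathcal I$, consider the nine representatives of $I$, its two neighbors and their six children. Call $I$ *bad* if three of them form a triple with $D_T(\xi)^2>\theta_I$. Each of the nine is uniform on at least a sixth of $W_I$, so

$$\Pr(I\text{ is bad})\le\binom93\cdot6^3\cdot5\eta<10^{-3}.$$

A representative affects at most six of these events, so each event shares variables with at most $54$ others. By the local lemma, we can fix representatives for which no block is bad.

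*Refining blocks.* Declare every block of level $J$ *alive*. An alive block of level at least $1$ is *refined* if it is not dense and both its neighbors are alive. Otherwise it is a *leaf*. The alive blocks of the next level down are the children of the refined blocks.

We claim that every leaf lies in the window of a dense block. A non-dense leaf has a neighbor that is not alive. That neighbor lies in a leaf of higher level, which is adjacent to the first leaf. Repeating this gives a chain of adjacent leaves with strictly increasing levels, ending at a dense leaf $I$. The earlier leaves have total length less than $|I|$, so they lie in $W_I$. This proves the claim. Consequently, every index in $N\setminus S_2$ is an alive block of level $0$.

*Bounding the energy.* Let $U_j$ consist of the representatives of the alive blocks of level $j$ and of the leaves of higher level. Then $N\setminus S_2\subseteq U_0$. At the top level, $\tilde E(\xi;U_J)=D_T(\xi)^2\le\theta_{I_0}$, where $T$ consists of the representatives of $I_0$ and its neighbors.

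To pass from $U_j$ to $U_{j-1}$, first insert, one at a time, the representatives of the children of all refined blocks of level $j$. Then delete the points outside $U_{j-1}$. Deleting points cannot increase the energy.

Consider the insertion of a new point $b$ in a refined block $I$. If $I\notin\mathcal I$, then $b\notin N$ and the energy does not change. Otherwise, the representatives of both neighbors of $I$ are present, one on each side of $b$. No leaf of higher level meets $W_I$. Hence $b$ and the present points next to it are among the nine representatives attached to $I$, and the insertion costs at most $\theta_I$.

Each refined block causes at most two insertions, so

$$\tilde E(\xi;U_0)\le3\sum_I\theta_I\le\frac3\eta\,V_{S_1}(\xi).$$

Let $\bar\xi_i$ be the value at $s_i$ of the interpolant on $U_0$. Then $\tilde E(\bar\xi)=\tilde E(\xi;U_0)$, and $\bar\xi=\xi$ on $N\setminus S_2$. ∎

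*Proof of Theorem 4.7.* Given $u$ and $S_0$, take $S_1$ and $\xi$ from Proposition 5.4. Then take $S_2$ and $\bar\xi$ from Proposition 5.5, so that $|S_2|\le C|S_0|$. Let $\rho=u-\xi$ outside $S_1$, and $\rho=0$ on $S_1$. Then $\|\rho\|^2\le16d\,Y_{S_0}(u)$.

Triples avoiding $S_1$ satisfy $D_T(\xi)=D_T(u)-D_T(\rho)$. By Proposition 5.3,

$$V_{S_1}(\xi)\le2V_{S_0}(u)+2V(\rho)\le C\,R_{S_0}(u).$$

Outside $S_2$ we have $u=\bar\xi+\rho$. By Propositions 5.1(b) and 5.5,

$$\Phi(u,S_2)\le2\,\bar\xi'Q\bar\xi+2\|\rho\|^2\le28\,\tilde E(\bar\xi)+2\|\rho\|^2\le C\,R_{S_0}(u).$$

Thus $R$ is $(C,C)$-robust. By Proposition 5.3, dividing it by an absolute constant gives a decomposition, and Lemma 4.1 gives $\gamma$-rounding.

The rounding thresholds $z$ at $1/6$, trims $v$ within each bin, and adds the windows of dense blocks. This takes polynomial time, since the representatives are needed only in the analysis. ∎

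## 6. Conclusions.

For outlier detection in a Wiener process with i.i.d. noise and a uniform price per discard, three is the smallest order at which data-independent convexification has a bounded integrality gap. At any bounded order of at least three, $\Theta(n\log n)$ terms are sufficient for all observation times and necessary for unit spacing. For unit spacing, long-range pairs reduce the gap from $\Omega(n)$ to $\Theta(\sqrt{\log n}/\log\log n)$, and no further.

We do not know whether Theorem 4.7 extends to arbitrary unequal noise variances. It also remains to be tested whether a modest number of long-range triples speeds up branch-and-bound on clustered instances.
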